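# A MINIMAX SAFEGUARD FOR SUPERLINEARLY CONVERGENT METHODS OF ONE DIMENSIONAL MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We show that, for every $s>0$, any deterministic derivative-free method for minimizing a unimodal function can be given the worst-case guarantee of golden section search, up to a factor $1+s$. The safeguard preserves superlinear convergence, and its $R$-order, on every *balanced* function. These include all unimodal functions that grow like the same power on both sides of the minimizer. A version for a fixed tolerance never uses more evaluations than Fibonacci search.

As an application, we obtain a safeguarded method with $R$-order at least $\varphi=1.618\ldots$ per function value, when the function is infinitely differentiable near an interior minimizer with positive second derivative. On such functions the initial cost of the guarantee is at most $(1+o(1))\log_\varphi(1/s)$ evaluations as $s\to0$. We exhibit a quadratic on which no deterministic method can pay asymptotically less.

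**Key words.** Line search, golden section search, Fibonacci search, safeguarded interpolation, order of convergence

**AMS(MOS) subject classification.** primary 65K05; secondary 90C56

## 1. Introduction

A subprocedure for step length calculation should be reliable on badly behaved functions and fast on smooth ones. When only function values are available, these two demands have been met by different families of algorithms.

The best possible reliability was determined by Kiefer [5]. Let $F_1=F_2=1,\ F_3=2,\ldots$ be the Fibonacci numbers, and let $\varphi=(1+\sqrt5)/2$. Then $N\ge2$ evaluations suffice to enclose the minimizer of every unimodal function on $[0,1]$ in an interval of length $\varepsilon$ if and only if $\varepsilon F_{N+1}>1$. Fibonacci search attains this bound. Golden section search needs no tolerance in advance and has an interval of length $\varphi^{1-n}$ after $n$ evaluations. Neither method exploits smoothness. The variants of Pronzato, Wynn and Zhigljavsky [8] have better linear rates on locally symmetric functions.

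Interpolation methods are much faster, but only locally. Tamir [10] showed that polynomial interpolation at the last $3,4,\ldots$ points gives orders $1.324\ldots,\ 1.465\ldots,\ldots$, which increase to $\varphi$. Several globally convergent interpolation methods are known. Brent's method [1] has order about $1.324$, with a worst-case bound proportional to the square of Kiefer's. The bracketing scheme of Ghosh and Hager [3] has order two for every two evaluations. Kirjner Neto and Polak [6], whose paper is our starting point, stabilize cubic interpolation by the Armijo rule and obtain $R$-order two per iteration, with or without derivatives.

These results leave open whether speed on smooth functions must be paid for in the worst case. There is a clear obstacle. A single wasted trial evaluation multiplies the guaranteed interval by $\varphi$. Hence an algorithm whose intervals $I_n$ satisfy

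$$|I_n|\le(1+s)\varphi^{1-n}\quad\text{for all } n\ge1\text{ and all unimodal } f, \tag{1.1}$$

with $s$ small, cannot initially afford even one unrestricted interpolation step.

For root finding, Oliveira and Takahashi [7] combined the worst-case count of bisection with superlinear convergence, by projecting an interpolation step onto the set of points that preserve the bound. Theirs is the closest earlier result, and we use their projection idea. We know of no counterpart for minimization, where an evaluation need not reveal on which side of the new point the solution lies.

In this paper we show that the obstacle can be overcome, for an arbitrary fast method. In Section 2 we perturb golden section search so that it obeys (1.1) and gains a whole evaluation on every balanced function. The construction borrows from proportional betting [4], arithmetic coding [2], and betting against a missing block of symbols [9]. In Section 3 we spend the evaluations so gained on any given method. If that method converges superlinearly on a balanced function, it receives all but $O(\sqrt n)$ of the first $n$ evaluations. We also give a version that meets Kiefer's bound exactly. In Section 4 we apply the safeguard to an interpolation method that adapts to unknown smoothness. In Section 5 we show that the initial cost of the safeguard is asymptotically optimal, and that its dependence on balance cannot be removed.

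## 2. The Saving Algorithm

Consider the problem

$$\min\{f(x)\mid x\in[0,1]\}, \tag{2.1}$$

where $f$ is *unimodal*: for some $\hat x\in[0,1]$, it is strictly decreasing on $[0,\hat x]$ and strictly increasing on $[\hat x,1]$. This is assumed throughout. Function values and arithmetic are exact, and cost is the number of evaluations. The letter $C$ denotes constants that may change from line to line.

We first recall the classical interval reduction. A *bracket* consists of an evaluated point $c$, its *center*, and two closed intervals, its *arms*. The arms extend from $c$ in opposite directions, and their union contains $\hat x$. An interior point $u$ of an arm $D$ cuts it into a *near part* $D0$, between $c$ and $u$, and a *far part* $D1$. The bracket is updated by the rule

$$\begin{aligned}
f(u)<f(c):&\quad\text{the center becomes } u,\text{ and the arms become } D0,\ D1;\\
f(u)\ge f(c):&\quad\text{the center remains } c,\text{ and } D\text{ is replaced by } D0.
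\end{aligned}\tag{2.2}$$

In the first case, $\hat x\in D$.

We start from an interval $I$ containing $\hat x$. The first evaluation cuts it into a left part, labelled $0$, and a right part, labelled $1$, which become the arms. Every interval produced, which we call a *cell*, is thus labelled by a binary word, and $I$ by the empty word. We identify a cell with its word and define its *weight* by

$$\lambda(I)=1,\qquad \lambda(D0)=\varphi^{-2}\lambda(D),\qquad \lambda(D1)=\varphi^{-1}\lambda(D). \tag{2.3}$$

We always cut the arm of larger weight. By (2.2), after $k$ evaluations the arms have weights $\varphi^{-k}$ and $\varphi^{-k-1}$. Golden section search is the case in which lengths are proportional to weights.

Our algorithm also gives each cell a *stake* $P(D)\ge0$, with $P(I)=1$ and $P(D0)+P(D1)=P(D)$. A large stake makes a cell shorter, through the *nominal length*

$$\Lambda(D)\triangleq\frac{(1+s)\lambda(D)^2}{\lambda(D)+sP(D)}. \tag{2.4}$$

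The stake is the mixture

$$P=\sum_{m\ge1}2^{-m}P_m, \tag{2.5}$$

whose components are as follows.

*(i)* The component $P_1$ is controlled by the algorithm. We set $P_1(I)=1$, $P_1(D1)=qP_1(D)$ and $P_1(D0)=(1-q)P_1(D)$, where $q$ is chosen when $D$ is cut.

*(ii)* Since $\varphi^{-1}+\varphi^{-2}=1$, the weight $\lambda$ is a probability distribution on words of any given length. For $m\ge2$, form an infinite random word from independent blocks of length $m$. The first block has distribution $\lambda$. Every later block has distribution $\lambda$ conditioned to differ from $01^{m-1}$. Then $P_m(D)$ is the probability that the random word begins with $D$.

If $m\ge2$ is at least the number of letters of $D$, then $P_m(D)=\lambda(D)$. Hence (2.5) can be computed finitely.

Finally, we call a cell *short* if $|D|\le\varphi^{-2}\lambda(D)|I|$.

**Saving Algorithm 2.1**

*Parameter.* $s\in(0,1/2]$.

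*Data.* An interval $I\subset[0,1]$ containing $\hat x$.

*Step 0.* Set $k=1$ and $D=I$.

*Step 1.* If $D$ is short, let $u_k$ cut $D$ in the ratio $|D0|:|D1|=\lambda(D0):\lambda(D1)$, and go to Step 3.

*Step 2.* Let $v_k$ be the vertex of the parabola interpolating $f$ at the center and the two ends of the bracket. If these values are not all available, let $v_k$ be the midpoint of $D$. Let $u_k$ cut $D$ in the ratio

$$|D0|:|D1|=\Lambda(D0):\Lambda(D1), \tag{2.6}$$

with $q\in[(k+1)^{-2},\,1-(k+1)^{-2}]$ chosen to minimize $|u_k-v_k|$.

*Step 3.* Evaluate $f(u_k)$. Form the bracket if $k=1$, and update it by (2.2) otherwise.

*Step 4.* If both arms are short, return their union. Else let $D$ be the arm of larger weight, replace $k$ by $k+1$, and go to Step 1. □

**Lemma 2.2.** For every unimodal $f$, Algorithm 2.1 has the following properties.

(a) After $k$ evaluations, the arms have lengths at most $(1+s)\varphi^{-k}|I|$ and $(1+s)\varphi^{-k-1}|I|$.

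(b) If it stops after $k$ evaluations, the interval returned has length at most $\varphi^{-k-1}|I|$.

(c) Every cell that is not short satisfies $sP(D)<3\lambda(D)$.

(d) Each part of a cut cell $D$ has length between $|D|/16$ and $15|D|/16$.

*Proof.* By Step 1, the parts of a short cell are short. Since $\lambda$ and $P$ are additive, the Cauchy–Schwarz inequality gives $\Lambda(D)\le\Lambda(D0)+\Lambda(D1)$. Since $\Lambda(I)=1$, it follows from (2.6), by induction, that every cell that is not short satisfies

$$\varphi^{-2}\lambda(D)<|D|/|I|\le\Lambda(D)\le(1+s)\lambda(D). \tag{2.7}$$

Short cells also satisfy $|D|\le(1+s)\lambda(D)|I|$, and this proves (a). Part (b) follows from $\varphi^{-2}(\varphi^{-k}+\varphi^{-k-1})=\varphi^{-k-1}$.

Next, (2.4) and (2.7) give $1+sP(D)/\lambda(D)<(1+s)\varphi^2<4$, which is (c). Hence both parts of a cell that is not short have $sP/\lambda<3\varphi^2<8$, so that $\varphi/9\le\Lambda(D1)/\Lambda(D0)\le9\varphi<15$. This proves (d), which is obvious for short cells. □

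Thus the algorithm is safe whatever the stakes, and if it stops, it has gained one evaluation. The following condition ensures that it stops.

**Assumption 2.3.** The function $f$ is *balanced*: there exists a $\gamma\in(0,1]$ such that, for $x,y\in[0,1]$,

$$|x-\hat x|<\gamma|y-\hat x|\quad\Longrightarrow\quad f(x)<f(y). \tag{2.8}$$

□

For example, suppose that for some $0<\alpha\le\beta$, $p>0$ and $\rho\in(0,1]$,

$$\alpha|x-\hat x|^p\le f(x)-f(\hat x)\le\beta|x-\hat x|^p\quad\text{whenever } |x-\hat x|\le\rho.$$

Then (2.8) holds with $\gamma=\rho(\alpha/\beta)^{1/p}$. (When $|y-\hat x|>\rho$, compare $f(x)$ with the value at distance $\rho$ from $\hat x$ in the direction of $y$.) Thus all analytic unimodal functions are balanced, including those with degenerate minimizers. So are unimodal functions with finite nonzero one-sided derivatives at $\hat x$.

**Theorem 2.4.** Suppose that Assumption 2.3 is satisfied. Then Algorithm 2.1 stops after at most $C\log(1/s)$ evaluations, where $C$ depends only on $\gamma$.

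*Proof.* Choose $m\ge2$ such that $(15/16)^{m-2}<\gamma/2$. We claim that the word of an arm cannot contain $01^{m-1}$, except possibly at its beginning.

Otherwise there is a cell $E=D0$, with $D\ne I$, such that $E,E1,\ldots,E1^{m-1}$ have all been arms. Let $c$ be the center while $E$ is an arm, and let $e$ be the other end of $E$. In both cases of (2.2), $f(e)\ge f(c)$. By (2.8), $|e-\hat x|\ge\gamma|c-\hat x|$, and therefore

$$|e-\hat x|\ge\gamma|E|/2. \tag{2.9}$$

All the cells $E1^i$ have $e$ as an endpoint. A far part becomes an arm only in the first case of (2.2), so $\hat x\in E1^{m-2}$. By Lemma 2.2(d), $|e-\hat x|\le(15/16)^{m-2}|E|$. This contradicts (2.9) and proves the claim.

Let $\pi=\lambda(01^{m-1})=\varphi^{-m-1}$, and let $D$ be an arm after $k$ evaluations. Its word has at least $k/2$ letters. By the claim, every complete block after the first contributes the factor $(1-\pi)^{-1}$ to $P_m(D)/\lambda(D)$. A final incomplete block contributes at least $1-\varphi^{-1}=\varphi^{-2}$. If $D$ is not short, Lemma 2.2(c) therefore gives

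$$3>s\,2^{-m}\varphi^{-2}(1-\pi)^{2-k/(2m)}. \tag{2.10}$$

Since $s\le1/2$, this implies that $k+1\le C\log(1/s)$. □

For smooth functions, the component $P_1$ gives a sharper estimate.

**Assumption 2.5.** The minimizer $\hat x$ lies in $(0,1)$. For some integer $r\ge3$, the function $f$ has a Lipschitz continuous derivative of order $r-1$ near $\hat x$, and $f''(\hat x)>0$. □

This implies Assumption 2.3, by the example above with $p=2$.

**Theorem 2.6.** Suppose that Assumption 2.5 is satisfied and that $I=[0,1]$. Then for every $\delta>0$ there exists a $C$, independent of $s$, such that Algorithm 2.1 stops after at most $(1+\delta)\log_\varphi(1/s)+C$ evaluations.

*Proof.* All constants in this proof are independent of $s$. By Lemma 2.2(a), there exists a $k_0$ such that, for $k\ge k_0$, the bracket lies in a small neighborhood of $\hat x$ and both its ends have been evaluated. Let $w$ be its length and $p$ the interpolating parabola. By Rolle's theorem, $f''-p''$ and $f'-p'$ each vanish somewhere in the bracket, so they are $O(w)$ and $O(w^2)$ there, respectively. Since $f'(\hat x)=0<f''(\hat x)$,

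$$|v_k-\hat x|\le C\varphi^{-2k},\qquad k\ge k_0. \tag{2.11}$$

Call the $k$-th cut *exceptional* if it is made in Step 2 and $|u_k-\hat x|\le|v_k-\hat x|$. Suppose that the cuts $k$ and $k'$ are exceptional, with $k_0\le k<k'$. The cell cut by $u_{k'}$ is not short, has weight $\varphi^{1-k'}$, and does not contain $u_k$ in its interior. Lemma 2.2(d) and (2.11) give

$$\varphi^{-k'-1}/16\le|u_{k'}-u_k|\le2C\varphi^{-2k}.$$

Hence $k'\ge2k-C$, and at most $C+\log_2k$ of the first $k$ cuts are exceptional.

Now consider a cut in Step 2 that is not exceptional. Then $v_k$ and $\hat x$ lie strictly on the same side of $u_k$. By (2.4) and (2.6), the cutting point moves continuously and strictly toward the far end as $q$ increases. Since $u_k\ne v_k$, the chosen $q$ is an endpoint of its range. It gives the fraction $1-(k+1)^{-2}$ of $P_1(D)$ to the part that lies on the same side of $u_k$ as $\hat x$.

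Let $D$ be an arm that is not short after $k$ evaluations, and let $I=E_0\supset E_1\supset\cdots\supset E_l=D$ be the successive cells from which it was cut. All these cuts were made in Step 2. Consider one that is not exceptional, say that of $E_i$.

- If $\hat x\in E_{i+1}$, then $E_{i+1}$ receives the large fraction.
- If $\hat x\notin E_i$, then $\hat x$ lies in the other arm and the second case of (2.2) occurs. Thus $E_{i+1}$ is the near part, and again it receives the large fraction.
- The remaining case, $\hat x\in E_i\setminus E_{i+1}$, occurs at most once.

Since $\prod_{i\ge1}(1-(i+1)^{-2})=1/2$, we conclude that

$$P_1(D)\ge\tfrac12(k+1)^{-2(C+\log_2k)}. \tag{2.12}$$

On the other hand, Lemma 2.2(c) gives $sP_1(D)<6\varphi^{-k}$. Hence $k\le\log_\varphi(1/s)+C\log^2(k+1)$, and the result follows. □

## 3. The Safeguarded Algorithm

Let $A$ be any deterministic method that evaluates $f$ at successive points of $[0,1]$ and reports an estimate $z_k\in[0,1]$ after $k$ evaluations. We assume nothing about its convergence. If it terminates, we let it repeat its last evaluation and estimate. We set $z_0=1/2$.

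To verify an estimate $z$ at a scale $h>0$, we use the following test, which takes at most four evaluations. We say that *Test$(z,h)$ succeeds* if

$$f(z-2h)>f(z-h)\quad\text{and}\quad f(z+h)<f(z+2h), \tag{3.1}$$

where an inequality involving a point outside $[0,1]$ is omitted. By unimodality, success implies that $|z-\hat x|<2h$, and the test succeeds whenever $|z-\hat x|\le h$. After a success, the current interval is replaced by its intersection with $[z-2h,z+2h]$.

In the next algorithm, $n$ always denotes the total number of evaluations made so far.

**Safeguarded Algorithm 3.1**

*Parameters.* $s\in(0,1/2]$, $\varepsilon\ge0$.

*Data.* A method $A$.

*Step 0.* Apply Algorithm 2.1, with parameter $s$, to $[0,1]$. Let $I$ be the result, and set $j=1$.

*Step 1.* While $|I|>\varphi^{-(n+j+9)}$, apply Algorithm 2.1, with parameter $1/2$, to $I$, and replace $I$ by the result.

*Step 2.* Let $A$ make its next $j$ evaluations, and let $z$ be its latest estimate.

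*Step 3.* If $\varepsilon>0$, perform Test$(z,\varepsilon/4)$.

*Step 4.* Perform Test$(z,\varphi^{-(n+j+14)}/4)$. Replace $j$ by $j+1$ and go to Step 1. □

The method $A$ sees only its own evaluations, so $\{z_k\}$ does not depend on $s$ or $\varepsilon$. After $n$ evaluations, let $I_n$ be the current bracket if a call of Algorithm 2.1 is in progress, and the current interval $I$ otherwise. Let $x_n$ be the point of $I_n$ nearest to the latest estimate of $A$.

**Theorem 3.2.** For every method $A$ and every unimodal $f$, the intervals $I_n$ contain $\hat x$ and satisfy (1.1). More precisely, for each $n\ge1$, either $|I_n|\le\varphi^{-n}$, or $I_n$ is a bracket whose arms have lengths at most $(1+s)\varphi^{-n}$ and $(1+s)\varphi^{-n-1}$.

*Proof.* Every interval reduction retains $\hat x$. During Step 0, the bound is Lemma 2.2(a).

Outside the calls of Algorithm 2.1, define the *credit* to be $\log_\varphi(1/|I|)-n$. It is initially zero, and by Lemma 2.2(b) each completed call raises it by at least one. Step 1 ends with credit at least $j+9$, and Steps 2–4 use at most $j+8$ evaluations. Hence the credit is at least one after Step 0 and remains so, that is, $|I|\le\varphi^{-n-1}$.

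If a call in Step 1 begins after $n$ evaluations, then $k$ evaluations later its arms have lengths at most $\frac32\varphi^{-n-k-1}$ and $\frac32\varphi^{-n-k-2}$. Since $3/2<\varphi$, the asserted bounds hold during that call also, whether or not it stops. □

We now compare the speed of Algorithm 3.1 with that of $A$. For $\varepsilon>0$, let $T(\varepsilon)$ be the first $n$ with $|I_n|\le\varepsilon$, and let

$$N_A(\varepsilon)\triangleq\inf\{k\ge1\mid |z_i-\hat x|\le\varepsilon/4\text{ for all } i\ge k\}. \tag{3.2}$$

Let $T_0(s)$ be the cost of Step 0, which is bounded by Theorems 2.4 and 2.6.

Recall that errors $e_k$ converge *$R$-superlinearly* if $e_k^{1/k}\to0$. They have *$R$-order at least* $\tau>1$ if, for each $t\in(1,\tau)$, we have $e_k\le\exp(-t^k)$ for all large $k$.

**Theorem 3.3.** Suppose that Assumption 2.3 is satisfied.

(a) There exists a $C$, depending only on $\gamma$, such that for every $A$, $s$ and $\varepsilon>0$,

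$$T(\varepsilon)\le C\,[\,N_A(\varepsilon)+\log(1/s)\,]. \tag{3.3}$$

(b) If $z_k\to\hat x$ $R$-superlinearly, then for every $\delta>0$ there exists a $C$, independent of $s$ and $\varepsilon$, such that

$$T(\varepsilon)\le(1+\delta)\,[\,N_A(\varepsilon)+T_0(s)\,]+C. \tag{3.4}$$

(c) Under the hypothesis of (b), for fixed $s$ and $\varepsilon\ge0$, all but $O(\sqrt n)$ of the first $n$ evaluations are made by $A$. In particular, $x_n\to\hat x$ $R$-superlinearly, and if $\{z_k\}$ has $R$-order at least $\tau$, then so does $\{x_n\}$.

*Proof.* We call the $j$-th pass through Steps 1–4 *cycle $j$*. It starts with credit at least one, so it contains at most $j+8$ calls of Algorithm 2.1. By Theorem 2.4, the whole cycle uses at most $C_1j$ evaluations, where $C_1$ depends only on $\gamma$.

The estimate tested in cycle $j$ is $z_{k_j}$, where $k_j=j(j+1)/2$. Suppose that $N_A(\varepsilon)$ is finite, and let $j^*$ be the first $j$ with $k_j\ge N_A(\varepsilon)$. Then

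$$j^*\le\sqrt{2N_A(\varepsilon)}+1,\qquad k_{j^*}\le N_A(\varepsilon)+j^*. \tag{3.5}$$

The test in Step 3 succeeds in cycle $j^*$. Hence $T(\varepsilon)\le T_0+C_1(j^*)^2$, and (a) follows from Theorem 2.4.

Throughout cycle $j$ we have $n\le T_0+C_1j^2$. Therefore the scale $h$ used in Step 4 is at least $\varphi^{-T_0-C_2j^2}$, for a constant $C_2$ depending only on $\gamma$. Let $M>0$. By superlinear convergence, there exists a $j_M$, independent of $s$ and $\varepsilon$, such that

$$|z_{k_j}-\hat x|\le\varphi^{-(C_2+M)j^2}\quad\text{for all } j\ge j_M.$$

Thus the test in Step 4 succeeds whenever $j\ge\max\{j_M,\sqrt{T_0/M}\}$. A success leaves credit at least $j+10$, so the next cycle makes no call in Step 1. The total cost of Step 1, over all cycles, is consequently at most

$$C_1\left(j_M+1+\sqrt{T_0/M}\right)^2\le\frac{2C_1}{M}T_0+2C_1(j_M+1)^2. \tag{3.6}$$

With $M=2C_1/\delta$, we obtain $T(\varepsilon)\le(1+\delta)T_0+k_{j^*}+8j^*+C$. In view of (3.5), this proves (b).

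Finally, for fixed $s$, Steps 0 and 1 have finite total cost, by (3.6). At most $\sqrt{2n}+1$ cycles begin within the first $n$ evaluations, and each spends at most eight evaluations on tests. Hence $A$ has made $k=n-O(\sqrt n)$ of these evaluations. Since $\hat x\in I_n$, we have $|x_n-\hat x|\le|z_k-\hat x|$, and (c) follows. □

When the tolerance is known in advance, the worst-case count can be made exactly Kiefer's.

**Corollary 3.4.** Let $\varepsilon\in(0,1)$, and let $N$ be any integer such that $\varepsilon F_{N+1}>1$. Set

$$\sigma=\min\{1,\ \varepsilon F_{N+1}-1\},\qquad s=\sigma/2,\qquad d=\left\lceil\tfrac12\log_\varphi(10/\sigma)\right\rceil. \tag{3.7}$$

Then there is an algorithm that, for every unimodal $f$, encloses $\hat x$ in an interval of length at most $\varepsilon$ within $\min\{N,\ T(\varepsilon)+d\}$ evaluations.

*Proof.* For small $\eta>0$, define $L_{N+1}=\eta$, $L_N=\varepsilon-\eta$, and $L_n=L_{n+1}+L_{n+2}$ for $n<N$. Then $L_n\to\varepsilon F_{N+1-n}$ as $\eta\to0$, for each $n\le N$.

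Suppose that after $n<N$ evaluations we have either a bracket with arms of lengths at most $L_n$ and $L_{n+1}$, or an interval of length at most $L_n$. A *Fibonacci step* cuts the first arm, or the interval, in the ratio $|D0|:|D1|=L_{n+2}:L_{n+1}$. The resulting arms have lengths at most $L_{n+1}$ and $L_{n+2}$. Such steps therefore lead to length at most $L_N+L_{N+1}=\varepsilon$ after $N$ evaluations in all.

If $N\le d$, use Fibonacci steps from the start. This is possible because $L_0\ge1$ for small $\eta$.

Otherwise, run Algorithm 3.1 until it reaches the tolerance or has made $N-d$ evaluations. Since $\sqrt5F_k=\varphi^k(1-(-\varphi^{-2})^k)$ and $\varphi^{-2d}\le\sigma/10$, for $n=N-d$ and $n=N-d+1$ we have

$$\varepsilon F_{N+1-n}\ge(1+\sigma)\frac{1-\sigma/10}{1+\sigma/10}\,\varphi^{-n}>(1+s)\varphi^{-n}.$$

By Theorem 3.2, Fibonacci steps with small $\eta$ can then finish the search within $N$ evaluations. They are needed only if $T(\varepsilon)>N-d$. □

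For the least admissible $N$, the number $\sigma$ is small only when $\varepsilon$ lies just above the reciprocal of a Fibonacci number. If one further evaluation is allowed, then $\sigma\ge1/2$ for every $\varepsilon$.

## 4. The Variable Degree Interpolation Algorithm

It remains to supply a fast method $A$. For $m\ge3$, let $\tau_m>1$ be the root of

$$t^m=t^{m-2}+t^{m-3}+\cdots+1. \tag{4.1}$$

Dividing by $t^{m-2}$ shows that $\tau_m$ increases with $m$ to the root $\varphi$ of $t^2=t/(t-1)$. These are the orders found by Tamir [10]. We use his iteration, with a rule that selects the number of nodes automatically.

**Variable Degree Interpolation Algorithm 4.1**

*Step 0.* Set $J=[0,1]$, $m=3$ and $j=1$.

*Step 1.* Evaluate $f$ at the two points that trisect $J$, and discard an outer third that cannot contain $\hat x$. Set $w=|J|$ and $\beta_i=w^{\tau_m^{\,i-m}/2}$ for $i\ge1$.

*Step 2.* Let $y_1,\ldots,y_m$ be equally spaced in $J$. For $i=m,\ldots,m+j-1$, let $p_i$ be the polynomial of degree less than $m$ that interpolates $f$ at $y_{i-m+1},\ldots,y_i$. Choose $y_{i+1}\in J\setminus\{y_1,\ldots,y_i\}$ within $w\beta_{i+1}$ of a minimizer of $p_i$ on $J$.

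*Step 3.* Perform Test$(y_{m+j},\beta_{m+j}/4)$, with $J$ as the current interval. If it fails, replace $m$ by $\max\{3,m-1\}$.

*Step 4.* If $j$ is a power of two, replace $m$ by $m+1$. Replace $j$ by $j+1$ and go to Step 1. □

The estimate $z_k$ is the midpoint of the current interval $J$, which always contains $\hat x$.

**Lemma 4.2.** Suppose that Assumption 2.5 is satisfied. Then there exists a $w_0>0$ such that the test in Step 3 succeeds whenever $m\le r$ and $w\le w_0$.

*Proof.* By Rolle's theorem, $p_i'$ interpolates $f'$ at $m-1$ points $\xi_l$, one in each gap between adjacent nodes, and $p_i''$ interpolates $f''$ at $m-2$ points of $J$. For small $w$, the interpolation error formula gives

$$|p_i'(\hat x)|\le C\prod_{l=1}^{m-1}|\xi_l-\hat x|,\qquad \max_J|p_i''-f''|\le Cw^{m-2}. \tag{4.2}$$

Thus $p_i''\ge f''(\hat x)/2$ on $J$ when $w$ is small. The minimizer $y$ of $p_i$ on $J$ then satisfies $|y-\hat x|\le2|p_i'(\hat x)|/f''(\hat x)$.

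Assign to each gap an endpoint farthest from $\hat x$. Different gaps receive different nodes. Hence $|y-\hat x|$ is at most a constant $C_3$ times the product of the errors of some $m-1$ of the $m$ nodes.

Let $K=\max\{4,2C_3\}$, and suppose also that $w\le K^{-2}$. We show by induction that $K|y_i-\hat x|\le\beta_i$. For $i\le m$, this follows from $Kw\le\sqrt w\le\beta_i$. The $\beta_i$ decrease, and (4.1) gives $\beta_{i-m+1}\cdots\beta_{i-1}=\beta_{i+1}$. Therefore, for $i\ge m$,

$$K|y_{i+1}-\hat x|\le C_3K^{2-m}\beta_{i+1}+Kw\beta_{i+1}\le\beta_{i+1}. \tag{4.3}$$

In particular $|y_{m+j}-\hat x|\le\beta_{m+j}/4$, so the test succeeds. □

**Theorem 4.3.** Suppose that Assumption 2.5 is satisfied. Then the estimates of Algorithm 4.1 converge to $\hat x$ with $R$-order at least $\tau_r$ per evaluation.

*Proof.* In the $j$-th pass, $w\le(2/3)^j$. By Lemma 4.2, from some pass onward a failure can occur only when $m>r$. Since $m$ is raised infinitely often, it follows that $m\ge r$ in all sufficiently late passes. Moreover, each late failure lowers $m$, while $m$ is raised only $O(\log j)$ times in the first $j$ passes. These passes therefore contain $O(\log j)$ failures.

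A successful late pass $i$ multiplies $\log(1/|J|)$ by at least $\tau_r^{\,i}/2$, and no pass decreases it. Hence, after $j$ passes,

$$\log\log(1/|J|)\ge\tfrac12j^2\log\tau_r-O(j\log j). \tag{4.4}$$

Pass $i$ uses $i+O(\log(i+1))$ evaluations, so the first $j$ passes use $\frac12j^2+O(j\log j)$. Consequently, after any number $k$ of evaluations, $\log\log(1/|J|)\ge(k-o(k))\log\tau_r$. □

Theorems 2.6, 3.2, 3.3 and 4.3, with Corollary 3.4, now give the following result. Note that the algorithm does not know $r$.

**Corollary 4.4.** Apply Algorithm 3.1 with Algorithm 4.1 as the method $A$. Then (1.1) holds. Suppose in addition that Assumption 2.5 is satisfied. Let $\tau=\tau_r$, or let $\tau=\varphi$ if the assumption holds for every $r$. Then:

(a) $x_n\to\hat x$ with $R$-order at least $\tau$ per evaluation.

(b) For every $\delta>0$, there exists a $C$ such that, for all $s\in(0,1/2]$ and $\varepsilon\in(0,1/3)$,

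$$T(\varepsilon)\le(1+\delta)\left[\log_\varphi\frac1s+\log_\tau\log\frac1\varepsilon\right]+C. \tag{4.5}$$

(c) For such $\delta$ and $\varepsilon$, the number of evaluations used by the algorithm of Corollary 3.4 is at most

$$\min\left\{N,\ \ (1+\delta)\log_\tau\log\frac1\varepsilon+C\log\frac2\sigma\right\}. \tag{4.6}$$

The constants depend only on $f$ and $\delta$. □

## 5. Lower Bounds

We now consider arbitrary deterministic methods whose reported intervals contain the minimizer of every unimodal function. The arguments refine the adversary reasoning behind Kiefer's theorem [5].

A *tie* occurs when the value at a new point equals the least previous value. Suppose that $n\ge1$ evaluations have produced no tie. Let $a_n\ge b_n$ be the distances from the best point to its two neighbors among the evaluated points and the ends of $[0,1]$, with $b_n=0$ if the best point is an end. These are the arm lengths of a bracket. Every interior point of this bracket is the minimizer of a unimodal function that agrees with the data, so the reported interval has length at least $a_n+b_n$.

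At a new point, the data are always compatible with a *high* value, greater than the best one. At a point interior to an arm, they are also compatible with a *low* value, less than the best one.

**Theorem 5.1.** Suppose that one of the following holds, with $s\ge0$.

(i) The method satisfies (1.1). In this case let $L_n=(1+s)\varphi^{-n}$.

(ii) The method always reaches length at most $\varepsilon$ within $N$ evaluations. In this case let $s=\varepsilon F_{N+1}-1$, let $L_n=\varepsilon F_{N+1-n}$ for $n\le N$, and let $L_n=0$ for $n>N$.

Then, on every unimodal function, as long as $L_{n+1}>s$ and no tie has occurred,

$$a_n+b_n\ge L_{n-1}-s. \tag{5.1}$$

*Proof.* We first show that every history without ties satisfies

$$a_n\le L_n,\qquad b_n\le L_{n+1}, \tag{5.2}$$

where $n\le N-1$ in case (ii). If the next point is interior to the longer arm, a low value leaves a bracket of length $a_n$. If it is not, a high value, or the repeated value at an old point, leaves that arm intact. Thus some continuation has $a_{n+1}+b_{n+1}\ge a_n$. Also, a high or repeated value always leaves one arm intact, so that $a_{n+1}\ge b_n$. Hence some continuation has $a_{n+2}+b_{n+2}\ge b_n$.

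In case (i), these two facts give (5.2) at once. In case (ii), allow the method arbitrary further evaluations after it stops. Then $a_n+b_n\le L_{n-1}$ for $n=N$ and $n=N+1$. This inequality and (5.2) follow for smaller $n$ by downward induction.

Now (5.1) holds with equality for $n=1$. Suppose that it holds for $n$, and that $L_{n+2}>s$. By (5.2), $a_n\ge L_n-s>L_{n+1}$. The next point must therefore be interior to the longer arm, since otherwise (5.2) could fail at $n+1$. Let $x$ be its distance from the center. Since a low value is possible, (5.2) at $n+1$ also requires that

$$x\ge a_n-L_{n+1}. \tag{5.3}$$

If the actual value is low, the new bracket has length $a_n\ge L_n-s$. If it is high, the length is $x+b_n\ge L_{n-1}-s-L_{n+1}=L_n-s$. This completes the induction. □

In particular, a method that satisfies (1.1) with $s=0$ never improves on the golden section interval unless a tie occurs.

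**Corollary 5.2.** There exists an absolute constant $C$ such that, on $f(x)=(x-\varphi^{-1})^2$, every deterministic method satisfying (1.1) needs at least

$$\log_\varphi\frac1{s+\varepsilon}-C$$

evaluations to report an interval of length at most $\varepsilon$.

*Proof.* We may assume that $s+\varepsilon$ is small. By (5.1) and (5.2), $a_1=\varphi^{-1}+O(s)$ and $b_1>L_3$. By (5.3), the second point lies in the longer arm at a distance $x\ge L_3-s$ from the first. Also $x\le L_3$, since otherwise a high value would violate (5.2). Thus the first two points are within $O(s)$ of $\varphi^{-2}$ and $\varphi^{-1}$, in some order. They are not tied, and the better one is within $O(s)$ of $\hat x$.

By (5.1)–(5.3), the $(n+1)$-st point is at distance at least $L_{n+2}-s$ from the center. By induction, it has a high value as long as $\varphi^{-n}$ exceeds a sufficiently large multiple of $s+\varepsilon$. For these $n$ there are no ties, and (5.1) gives $a_n+b_n>\varepsilon$. □

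Taking $\varepsilon=s\to0$, we see that the coefficient of $\log_\varphi(1/s)$ in (4.5) cannot be reduced below one. Our last result shows that no deterministic safeguard can satisfy (3.3) with a constant independent of $\gamma$.

**Theorem 5.3.** There exists a method $A$ with the following property. For every deterministic method $B$ satisfying (1.1) with $s\le1/2$, and every $n$, there exists a piecewise linear unimodal function on which $A$ finds $\hat x$ with one evaluation, while the $n$-th interval of $B$ has length at least $\varphi^{-n}$.

*Proof.* Let $A$ evaluate $f(0)$ and report the point of $[0,1]$ nearest to $f(0)-1$.

For the method $B$, let $V_k=\max\{a_k,\varphi b_k\}$. Then $V_k\le a_k+b_k\le\varphi V_k$, so $V_1\ge\varphi^{-1}$. By (5.2), every history without ties satisfies $V_k\le(1+s)\varphi^{-k}<\varphi^{1-k}$. In particular, the first point lies in $(0,1)$.

We supply values in $(0,1)$ so as to keep $V_k\ge\varphi^{-k}$. Each later point must then be interior to an arm, since otherwise a high or repeated value would give $V_{k+1}=V_k\ge\varphi^{-k}$. There are three cases.

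- If the point is in the shorter arm, a high value gives $V_{k+1}\ge a_k$.
- If it is in the longer arm and $V_k=a_k$, a low value gives $V_{k+1}\ge a_k/\varphi$.
- If it is in the longer arm and $V_k=\varphi b_k$, a high value gives $V_{k+1}\ge b_k$.

In each case $V_{k+1}\ge V_k/\varphi$.

After $n$ evaluations, $B$ has evaluated neither $0$ nor $1$, and its interval has length at least $\varphi^{-n}$. Let $c$ be its best point. The piecewise linear interpolant of the supplied values, together with $f(0)=1+c$ and $f(1)=1$, has the required properties. □

## 6. Conclusion

We have shown that minimax reliability and superlinear convergence are compatible in derivative-free minimization on an interval. An arbitrarily small margin in the golden section bound suffices to safeguard any deterministic method, without loss of $R$-order on balanced functions. At infinitely differentiable, nondegenerate interior minimizers, this yields order at least $\varphi$ per evaluation, with an asymptotically optimal dependence on the margin.

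The results concern exact function values. We have not optimized the constants or carried out numerical experiments, and we have not proved a lower bound for the doubly logarithmic term in (4.5).
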